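# Nonstationary limit points and the sharp stopping tolerance of a primal-dual algorithm under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract** The primal-dual quadratic penalty algorithm of Armand, Benoist, Omheni and Pateloup accepts a Newton step once the residual of the perturbed optimality system has decreased by a fixed factor, however small the penalty parameter $\mu$ may be. We ask whether this relaxed test changes the points to which the algorithm can converge. It does. We give a problem with four variables, a convex objective, a single stationary point and two constraints satisfying a global error bound. In exact arithmetic, with exact Hessians and no lower bound on $\mu$, the algorithm converges to nonstationary feasible points from an open set of starting points. It takes only full Newton steps, never corrects the inertia and drives the residual to zero linearly. For a class of redundant constraints containing this example, any such run must asymptotically halve the infeasibility at each step. We then determine the accuracy that excludes the failure. For smooth problems satisfying a local error bound, a tolerance $\mathrm{o}(\sqrt\mu)$ makes every feasible limit point stationary. For every $\delta>0$, the tolerance $\delta\sqrt\mu$ fails on some such problem, again with exact full Newton steps. Two safeguards follow, both of which keep the local convergence properties of the algorithm at regular solutions.

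**Keywords** Nonlinear programming · Equality constraints · Primal-dual method · Quadratic penalty method · Error bound · Stopping test

**Mathematics Subject Classification** 49M15 · 65K05 · 90C30 · 90C46

## 1 Introduction

We study the limit points of the primal-dual algorithm introduced in [6] for the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ twice continuously differentiable.

Two features of that algorithm are put forward in [6]. Its subproblems may be solved with a precision unrelated to the size of the penalty parameter, and it regularizes problems whose constraint Jacobian is rank deficient. Our question is whether the two are compatible: on a degenerate problem, how far can the precision be relaxed before the limit points cease to be stationary?

### 1.1 Algorithm scheme and main results

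Let $A(x)$ be the Jacobian of $g$, let $w=(x,y)$ and define

$$F(w,\mu)=\begin{pmatrix}\nabla f(x)+A(x)^\top y\\ g(x)-\mu y\end{pmatrix}. \tag{2}$$

For $\mu>0$, the zeros of $F(\cdot,\mu)$ correspond to the critical points of $f+\frac1{2\mu}\|g\|^2$. Given $(w_k,\mu_k)$, the algorithm selects a new parameter $\mu_k^+$ and computes a trial point $w_k^+$ from

$$\begin{pmatrix}H_k&A(x_k)^\top\\A(x_k)&-\mu_kI\end{pmatrix}(w_k^+-w_k)=-F(w_k,\mu_k^+), \tag{3}$$

where $H_k$ equals or approximates the Hessian of the Lagrangian. The trial point is accepted if $\|F(w_k^+,\mu_k^+)\|\le\varepsilon_k$. The classical tolerance is proportional to $\mu_k^+$. The *relaxed tolerance* of [6] is

$$\varepsilon_k=\rho\max\{\|F(w_i,\mu_i)\|:\max\{0,k-\ell+1\}\le i\le k\}+\theta\mu_k, \tag{4}$$

with $\rho\in(0,1)$, $\theta>0$ and an integer $\ell\ge1$.

Let $Z=g^{-1}(0)$ be the feasible set. We work with constraints satisfying the error bound

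$$\operatorname{dist}(x,Z)\le\kappa\|g(x)\|. \tag{5}$$

This condition allows redundant constraints and ensures that local minimizers have Lagrange multipliers. Our results are as follows.

- The tolerance (4) with $\rho>1/2$ is unsafe. On an explicit problem satisfying (5), every exact Newton step is accepted and the iterates converge to a nonstationary point, for an open set of starting points (Theorem 1).
- The constant $1/2$ is intrinsic. Under an independence assumption on the redundant constraints, exact full steps can reach a nonstationary point with a vanishing residual only if the infeasibility decreases with asymptotic ratio $1/2$ (Theorem 2).
- Under (5) and Lipschitz continuity of the second derivatives, the condition $\varepsilon_k=\mathrm{o}((\mu_k^+)^{1/2})$ makes feasible limit points stationary (Theorem 3). It cannot be weakened to $\varepsilon_k=\delta(\mu_k^+)^{1/2}$ for any $\delta>0$ (Theorem 4).
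- Under the same assumptions, the test can be repaired without losing the local convergence theorem of [6] (Theorem 5).

All statements concern infinite sequences computed in exact arithmetic. The code of [6] also has a final stopping test and a positive lower bound on $\mu$. These are not part of the algorithm analyzed there or here, and we make no claim about that code.

### 1.2 Related work and motivation

Tolerances such as (4) come from the interior method of Armand, Benoist and Orban [7]. The global analysis in [6, Theorem 2] shows that the residual tends to zero and allows the multipliers to be unbounded. In that case it does not decide whether the limit points are stationary.

A feasible limit of points with vanishing residual is an approximate KKT point in the sense of Andreani, Haeser and Martínez [1]. Such a point is stationary if the rank of $A$ is locally constant, or more generally under the cone-continuity property [3]. Andreani, Martínez and Svaiter [5] showed with the constraints $x_1=0$, $x_1x_2=0$ that it need not be stationary otherwise, and proposed to control the products of multipliers and constraints. Our examples borrow this type of redundancy, and our second safeguard adapts their idea. Their example shows that bad sequences exist. The difficulty here is to have such a sequence *generated by Newton's method*.

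The known failures of Newton's method are of other kinds. In the examples of Wächter and Biegler [13] and of Byrd, Marazzi and Nocedal [10], the steps are truncated and the residual does not tend to zero, so that the failure is visible. Andreani, Martínez and Santos [4] showed that Newton iterates may approach a minimizer while the residual stays away from zero. Attraction to critical multipliers [12] slows down convergence to a stationary point. We know of no earlier example in which full Newton steps drive the optimality residual to zero at a nonstationary point from an open set of starting points.

The closest positive results concern augmented Lagrangian methods. With $r=g(x)-\mu y$, one can write $y=\hat y+g(x)/\mu$ for the multiplier estimate $\hat y=-r/\mu$. For bounded estimates, which corresponds to $r=\mathrm O(\mu)$, Andreani, Haeser, Prado and Secchin [2] prove that (5) gives bounded multipliers and hence stationary limits. Theorem 3 covers $r=\mathrm o(\sqrt\mu)$, where the multipliers may be unbounded. The equivalent condition $\mu\|\hat y\|^2\to0$ appears in the elastic safeguarding of Birgin, De Marchi and Mehlitz [9], where it serves in particular to prove global optimality when the subproblems are solved globally.

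### 1.3 Notation

The norm $\|\cdot\|$ is Euclidean, except that any fixed norm may be used for $F$ in the acceptance test and in (4). The Frobenius norm is $\|\cdot\|_F$. The Lagrangian is $\mathcal L(w)=f(x)+y^\top g(x)$. A point $\bar x\in Z$ is *stationary* if $\nabla_x\mathcal L(\bar x,\bar y)=0$ for some multiplier $\bar y$, that is, if $\nabla f(\bar x)$ is orthogonal to $\ker A(\bar x)$. Along a sequence we write

$$g_k=g(x_k),\qquad A_k=A(x_k),\qquad r_k=g_k-\mu_ky_k,\qquad K_k=H_k+\frac1{\mu_k}A_k^\top A_k.$$

## 2 Algorithm description

### 2.1 Outer iteration

The data are constants $\sigma,a\in(0,1)$, $b\ge a$ and $c>0$, a positive sequence $\bar\mu_k\to0$ with $\limsup\bar\mu_k^{1+\sigma}/\bar\mu_{k+1}<1$, a point $w_0$ and a value $\mu_0\in(0,\bar\mu_0]$.

**Algorithm 1** (Outer iteration of [6])

1. Select $\mu_k^+$ between $\min\{\mu_k^{1+\sigma},a\mu_k,\bar\mu_k\}$ and $\min\{b\mu_k,\bar\mu_k\}$.
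2. Select a symmetric $H_k$ for which $K_k$ is positive definite.
3. Solve (3) for $w_k^+$.
4. Select $\varepsilon_k\ge c\mu_k^+$.
5. If $(w,\mu)=(w_k^+,\mu_k^+)$ passes the test
$$\|F(w,\mu)\|\le\varepsilon_k, \tag{6}$$
take it as $(w_{k+1},\mu_{k+1})$. If not, inner iterations supply a pair $(w_{k+1},\mu_{k+1})$ that passes (6), with $\mu_k^+\le\mu_{k+1}\le\bar\mu_k$.

The condition in Step 2 means that the matrix in (3) has $n$ positive and $m$ negative eigenvalues [11, Lemma 4.1]. We call iteration $k$ an *exact full step* if $H_k=\nabla^2_{xx}\mathcal L(w_k)$ satisfies this condition and $w_k^+$ is accepted. A run made of exact full steps depends neither on the inertia correction nor on the inner iterations.

With $d=(d_x,d_y)=w_k^+-w_k$, the second block of (3) reads

$$g_k+A_kd_x=\pi,\qquad\text{where}\quad \pi:=\mu_kd_y+\mu_k^+y_k. \tag{7}$$

### 2.2 Default settings

By the *default settings* we mean the following choices from [6, Section 5.1]. The user supplies $x_{\rm s}$, and $y_{\rm s}=(1,\dots,1)^\top$. One exact Newton step on $F(\cdot,0)$ is taken from $w_{\rm s}=(x_{\rm s},y_{\rm s})$. Its result becomes $w_0$ if it does not increase $\|F(\cdot,0)\|_\infty$, and otherwise $w_0=w_{\rm s}$. Then

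$$\mu_0=\min\{0.1,\|F(w_0,0)\|_\infty\},\qquad\mu_k^+=\min\{\mu_k/10,\mu_k^{1.8}\}, \tag{8}$$

and $\varepsilon_k$ is given by (4), with the infinity norm in (4) and (6). The values used in [6] are $\rho=0.9$, $\ell=5$ and $\theta=10$.

## 3 Convergence to a nonstationary point

### 3.1 The example

Let $x=(p,q,u,t)$ and $h(x)=u+pq$. Consider the problem

$$\text{minimize }\ \tfrac14p^4+\tfrac15|q|^5+\tfrac12t^2\quad\text{subject to}\quad h(x)=0,\quad t\,h(x)=0. \tag{9}$$

The objective is convex and of class $C^4$. The feasible set is the graph $u=-pq$, and (5) holds everywhere with $\kappa=1$. Write $y=(z,\lambda)$ and $\beta=z+t\lambda$. Then

$$F(w,\mu)=\big(p^3+\beta q,\ \ q|q|^3+\beta p,\ \ \beta,\ \ t+\lambda h,\ \ h-\mu z,\ \ th-\mu\lambda\big). \tag{10}$$

Hence the only stationary point of (9) is the origin, which is the global minimizer. For $\mu>0$, a zero of $F(\cdot,\mu)$ satisfies $0=\beta=(1+t^2)h/\mu$, so it is $w=0$. The penalty trajectory is therefore constant and equal to the solution.

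When $h\ne0$ we set $\omega=\lambda+t/h$, so that the fourth component of (10) is $\omega h$. A superscript $+$ denotes a value at $w+d$.

**Lemma 1** *Let $p,q,h>0$ and $\mu,\mu^+\ge0$. With the exact Hessian and $\pi=\mu d_y+\mu^+y$, system (3) for problem (9) is equivalent to*

$$3p^2d_p+\beta d_q=-p^3,\qquad\beta d_p+4q^3d_q=-q^4, \tag{11}$$

$$d_z=-\beta-td_\lambda-\lambda d_t,\qquad\nabla h^\top d_x=\pi_1-h, \tag{12}$$

$$hd_t=\pi_2-t\pi_1,\qquad hd_\lambda=-t-d_t-\lambda\pi_1. \tag{13}$$

*A solution satisfies*

$$h^+=\pi_1+d_pd_q,\qquad\beta^+=d_td_\lambda, \tag{14}$$

*and, if $h^+\neq0$,*

$$h(\omega^+-\omega)=t^+\Big(\frac h{h^+}-2\Big)+d_t-\lambda\pi_1. \tag{15}$$

*If $\mu>0$, $\beta^2<12p^2q^3$ and $\mu\lambda^2<1$, then $\nabla^2_{xx}\mathcal L+A^\top A/\mu$ is positive definite.*

*Proof* Equations (12) are the linearizations of the third and fifth components of (10). Substituting the first of them into the linearizations of the first two components gives (11). Substituting the second into those of the sixth and fourth components gives (13).

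The functions $h$ and $\beta$ are quadratic in $w$, so (14) follows from (12). Formula (15) follows from $h(\omega^+-\omega)=hd_\lambda+t^+h/h^+-t$ and (13).

Finally, for $v\in\mathbb R^4$ put $v_h=\nabla h^\top v$. The numbers $(v_p,v_q,v_h,v_t)$ are linear coordinates of $v$, and

$$v^\top\Big(\nabla^2_{xx}\mathcal L+\frac1\mu A^\top A\Big)v\ge\big(3p^2v_p^2+2\beta v_pv_q+4q^3v_q^2\big)+\Big(v_t^2+2\lambda v_tv_h+\frac{v_h^2}\mu\Big).$$

Both binary forms are positive definite under the stated conditions. □

The mechanism is easiest to see when $\mu=\mu^+=0$, which is the SQP iteration with unit steps. If $\beta=0$ and $h=pq/6$, Lemma 1 gives

$$p^+=\tfrac23p,\qquad q^+=\tfrac34q,\qquad h^+=\tfrac12h,\qquad t^+=t,\qquad\beta^+=0,\qquad\omega^+=\omega.$$

The relations $\beta=0$ and $h=pq/6$ are preserved, and every component of $F(w,0)$ is at least halved. The redundant constraint nevertheless freezes $t$. The exponents in (9) are chosen so that $\frac23\cdot\frac34=\frac12$, which cancels the right-hand side of (15).

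### 3.2 Failure result

We now show that the regularization by $\mu_k$ does not destroy this behavior. For $R>0$, define the open set

$$D_R=\{(p,q,u,t):\ 2R<p<3R,\ \ 2R<q<3R,\ \ u>0,\ \ 3<t<4\}.$$

**Theorem 1** *Let $\rho\in(\frac12,1)$, $\ell\ge1$ and $\theta>0$. For all sufficiently large $R$ and all $x_{\rm s}\in D_R$, Algorithm 1 applied to (9), with the default settings and exact Hessians, has the following properties.*

*(i) Every iteration is an exact full step.*

*(ii) $\|F(w_{k+1},\mu_{k+1})\|_\infty\le\rho\|F(w_k,\mu_k)\|_\infty$ for all $k$.*

*(iii) $\{x_k\}$ converges to $(0,0,0,\bar t)$, with $|\bar t-t_{\rm s}|\le2/R$. This point is feasible and is not stationary.*

*Proof* In this proof, the bounds written with $\mathrm O(\cdot)$ hold for all $k$, with constants independent of $k$, $R$ and $x_{\rm s}$. Each requirement that $R$ be large is therefore uniform in $k$.

Let $\{\mu_k\}$ be the sequence obtained from $\mu_0=0.1$ and $\mu_{k+1}=\mu_k^+$ in (8). It satisfies $\mu_k\le10^{-1.8^k}$, and so $\mu_k=\mathrm O(2^{-14k})$. We prove by induction that the algorithm uses this sequence and that $w_k$ satisfies

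$$R2^{-k}\le p,q\le3R, \tag{16}$$

$$|\beta|\le2^{-8k},\qquad\Big|\frac{6h}{pq}-1\Big|\le R^{-1}2^{-4k}, \tag{17}$$

$$|t-t_{\rm s}|+|\omega-1|\le R^{-1}(2-2^{-k}). \tag{18}$$

For $R\ge2$, these inequalities imply

$$2\le t\le5,\quad|\omega|\le2,\quad h\ge\tfrac1{12}R^24^{-k},\quad|\lambda|\le2+\mathrm O(R^{-2}4^k),\quad\|y\|=\mathrm O(4^k). \tag{19}$$

The argument has four parts.

*Part 1. Size of the residual.* Let $w$ satisfy (16)–(18) at index $k$, and let $0\le\mu\le\mu_k$. Put $M(w)=\max\{p^3,q^4,th\}$, so that $M(w)\ge R^24^{-k}/6$. In (10), the terms $\beta q$, $\beta p$, $\beta$ and $\mu y$ are $\mathrm O(R2^{-8k})$, hence $\mathrm O(M(w)/R)$. Moreover $h$ and $|\omega|h$ are at most $th$. Therefore

$$\|F(w,\mu)\|_\infty=(1+\mathrm O(R^{-1}))\,M(w). \tag{20}$$

*Part 2. Initialization.* Write $d_p=-\frac p3(1+\xi_1)$ and $d_q=-\frac q4(1+\xi_2)$. Equations (11) become

$$\xi_1=-\frac{\beta q}{4p^3}(1+\xi_2),\qquad\xi_2=-\frac{\beta p}{3q^4}(1+\xi_1). \tag{21}$$

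At $w_{\rm s}$ we have $4<\beta<5$, $\lambda=1$ and $h\ge4R^2$, and the preliminary step has $\pi=0$. For large $R$, system (11)–(13) thus has a unique solution, with $\xi_1,\xi_2=\mathrm O(R^{-2})$, $d_t=0$ and $d_\lambda=\mathrm O(R^{-2})$. By (14), the new point satisfies

$$\beta^+=0,\qquad \frac{6h^+}{p^+q^+}=1+\mathrm O(R^{-2}),\qquad\omega^+=1+d_\lambda+\frac{t_{\rm s}}{h^+}=1+\mathrm O(R^{-2}).$$

Hence (16)–(18) hold there with $k=0$. By (20), its residual is $(1+\mathrm O(R^{-1}))(3q_{\rm s}/4)^4$, whereas $\|F(w_{\rm s},0)\|_\infty\ge q_{\rm s}^4$. The new point is therefore taken as $w_0$, and $\mu_0=0.1$.

*Part 3. The Newton step.* Suppose that $w_k$ satisfies (16)–(18). For large $R$,

$$\beta^2\le2^{-16k}<12p^2q^3\qquad\text{and}\qquad\sqrt{\mu_k}\,|\lambda|\le2\sqrt{0.1}+\mathrm O(R^{-2})<1.$$

By Lemma 1, the exact Hessian is admissible in Step 2.

From (13), (12) and (19) we obtain successively

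$$d_t=\mathrm O(R^{-2}4^k\|\pi\|),\qquad d_\lambda=\mathrm O\big(R^{-2}(4^k+16^k\|\pi\|)\big),\qquad d_z=\mathrm O\big(4^k+R^{-2}16^k\|\pi\|\big).$$

It follows that

$$\|\pi\|\le\mu_k(\|d_y\|+\|y\|)=\mathrm O(2^{-12k})+\mathrm O(R^{-2})\|\pi\|.$$

For large $R$ the last term is absorbed in the left-hand side, which gives

$$\pi=\mathrm O(2^{-12k}),\qquad d_t=\mathrm O(R^{-2}2^{-10k}),\qquad d_\lambda=\mathrm O(R^{-2}4^k). \tag{22}$$

Put $\Delta=R^{-2}2^{-4k}$. By (16) and (17), the two coefficients in (21) are $\mathrm O(\Delta)$, and so are $\xi_1$ and $\xi_2$. We also have $\pi_1/(pq)=\mathrm O(\Delta)$. With (14) and (22), this yields

$$p^+=\tfrac23p\,(1+\mathrm O(\Delta)),\qquad q^+=\tfrac34q\,(1+\mathrm O(\Delta)), \tag{23}$$

$$h^+=\tfrac1{12}pq\,(1+\mathrm O(\Delta)),\qquad\beta^+=\mathrm O(R^{-4}2^{-8k}). \tag{24}$$

For large $R$, the point $w_k^+$ thus satisfies (16) and (17) at index $k+1$.

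From (17) and (24) we get $h/h^+=2+\mathrm O(R^{-1}2^{-4k})$. The right-hand side of (15) is then $\mathrm O(2^{-4k})$, so that

$$|d_t|+|\omega^+-\omega|=\mathrm O(R^{-2}4^{-k}).$$

This is at most $R^{-1}2^{-k-1}$ for large $R$, which proves (18) at index $k+1$.

*Part 4. Acceptance and limit.* Since $(2/3)^3$ and $(3/4)^4$ are less than $1/2$, Part 3 gives $M(w_k^+)\le(\frac12+\mathrm O(R^{-1}))M(w_k)$. Applying (20) at both points, we find for large $R$

$$\|F(w_k^+,\mu_k^+)\|_\infty\le\rho\|F(w_k,\mu_k)\|_\infty\le\varepsilon_k.$$

The step is accepted. This completes the induction and proves (i) and (ii).

By (23), $p_k$ and $q_k$ tend to zero. By (17), so do $h(x_k)$ and $u_k$. By (22) and (18), $\{t_k\}$ converges to some $\bar t\geq2$ with $|\bar t-t_{\rm s}|\le2/R$. At the limit, the direction of the $t$-axis lies in the kernel of $A$, while $\partial f/\partial t=\bar t\ne0$. This proves (iii). □

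In this run $\lambda_k=\omega_k-t_k/h(x_k)$ is unbounded, so there is no conflict with [6, Theorem 2].

### 3.3 Rate of convergence

The example relies on the infeasibility being halved at each step. We show that this is unavoidable for the following class of redundant constraints.

**Assumption 1** *Near a feasible point $\bar x$, $g=(h,Bh)$, where $h:\mathbb R^n\to\mathbb R^{m_1}$ and $B:\mathbb R^n\to\mathbb R^{(m-m_1)\times m_1}$ are of class $C^2$. The gradients of all the components $h_j$ and all the entries $B_{ij}$ are linearly independent at $\bar x$.*

Problem (9) satisfies this assumption at each feasible point, with $B=t$.

**Theorem 2** *Let Algorithm 1, with $\varepsilon_k\to0$, take only exact full steps from some index on. Suppose that $\{x_k\}$ converges to a nonstationary point $\bar x$ at which Assumption 1 holds. Then*

$$\lim\frac{\|g_{k+1}\|}{\|g_k\|}=\frac12\qquad\text{and}\qquad\mu_k=\mathrm o(\|g_k\|^2).$$

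*If $\varepsilon_k$ is given by (4), this is possible only when $\rho\ge2^{-\ell}$.*

*Proof* We omit the index $k$ where possible. Write $y=(z,\lambda)$, $\beta=z+B^\top\lambda$ and $C=\lambda h^\top$. Then

$$\nabla_x\mathcal L=\nabla f+\sum_j\beta_j\nabla h_j+\sum_{i,j}C_{ij}\nabla B_{ij}.$$

This vector tends to zero, so by Assumption 1 both $\beta$ and $C$ converge. The limit $\bar C$ is nonzero, because $\bar x$ is not stationary. In particular, $\|\lambda\|\|h\|\to\|\bar C\|_F>0$.

Let $\dot h$ and $\dot B$ denote derivatives in a direction $v$. We have

$$Av=(\dot h,\ B\dot h+\dot Bh),\qquad v^\top\nabla^2_{xx}\mathcal L\,v=v^\top Gv+2\lambda^\top\dot B\dot h,$$

where $G=\nabla^2f+\sum\beta_j\nabla^2h_j+\sum C_{ij}\nabla^2B_{ij}$ is bounded. For fixed $\xi>0$, let $v$ be the least norm solution of $\dot h=-\xi h$, $\dot B=\bar C$. Since $h\to0$, we have $\limsup v^\top Gv\le N$ for a constant $N$ independent of $\xi$. Step 2 gives

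$$0<v^\top K_kv\le N-2\xi\|\bar C\|_F^2+\mathrm o(1)+\mathrm O(\|h\|^2/\mu).$$

Fixing $\xi$ large enough, we conclude that $\mu=\mathrm O(\|h\|^2)$.

From now on the dots refer to the direction $d_x=x_{k+1}-x_k$, which tends to zero. The first block of (3) is

$$\nabla_x\mathcal L+Gd_x+\sum_j\big(d_z+B^\top d_\lambda+\dot B^\top\lambda\big)_j\nabla h_j+\sum_{i,j}\big(d_\lambda h^\top+\lambda\dot h^\top\big)_{ij}\nabla B_{ij}=0.$$

By linear independence,

$$d_z+B^\top d_\lambda+\dot B^\top\lambda\to0,\qquad d_\lambda h^\top+\lambda\dot h^\top\to0. \tag{25}$$

Split $\pi=(\pi_1,\pi_2)$ in the same way as $y$. Equation (7) gives $\dot h=\pi_1-h$ and

$$\pi_2-B\pi_1=\dot Bh=\mathrm o(\|h\|).$$

The definition of $\pi$, the first limit in (25) and $\mu^+\le b\mu$ give

$$\pi_1+B^\top\pi_2=\mu(d_z+B^\top d_\lambda)+\mu^+\beta=\mathrm O(\mu)+\mathrm o(\mu\|\lambda\|)=\mathrm o(\|h\|).$$

The map $\pi\mapsto(\pi_1+B^\top\pi_2,\ \pi_2-B\pi_1)$ is the identity plus a skew-symmetric map, so it does not decrease norms. Hence $\pi=\mathrm o(\|h\|)$.

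It follows that $\lambda\dot h^\top=-\lambda h^\top+\mathrm o(1)$. The second limit in (25) becomes $(d_\lambda-\lambda)h^\top\to0$, that is, $d_\lambda=\lambda+\mathrm o(\|\lambda\|)$. Thus $\|\lambda_{k+1}\|/\|\lambda_k\|\to2$. Since $\|\lambda\|\|g\|=\|(C,\ CB^\top)\|_F$ has a positive limit, the first assertion follows.

Next, $\pi_2=(\mu+\mu^+)\lambda+\mathrm o(\mu\|\lambda\|)$, so that $\mu\|\lambda\|=\mathrm o(\|h\|)$. This proves the second assertion. Since $\|y\|=\mathrm O(\|\lambda\|)$, it also shows that $\|r_k\|/\|g_k\|\to1$. Therefore

$$\liminf\|F(w_k,\mu_k)\|^{1/k}\ge\tfrac12\qquad\text{and}\qquad\mu_k=\mathrm o(\|F(w_k,\mu_k)\|).$$

Under (4), for any $\rho'\in(\rho,1)$, each residual is then eventually at most $\rho'$ times the largest of the $\ell$ preceding ones. Hence $\limsup\|F(w_k,\mu_k)\|^{1/k}\le\rho^{1/\ell}$, and so $\rho\ge2^{-\ell}$. □

For $\ell=1$, the bound $1/2$ on $\rho$ in Theorem 1 thus cannot be lowered. Theorem 2 also shows that, within this class, the failure needs a special rate. It is stable with respect to the starting point, but we do not claim that it is stable with respect to the problem.

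## 4 Global convergence analysis

We now look for tolerances that exclude nonstationary feasible limit points, whatever the matrices $H_k$ and the inner iterations.

### 4.1 Assumptions and basic results

Let $\bar x$ be a feasible point. Assumption 1 is not used in this section.

**Assumption 2** *The second derivatives of $f$ and $g$ are Lipschitz continuous near $\bar x$.*

**Assumption 3** *For some $\kappa>0$, inequality (5) holds for all $x$ near $\bar x$.*

No condition is placed on the rank of $A$ at infeasible points. Under Assumption 3 the feasible set is locally a manifold, as shown by Behling and Iusem [8]. We include a short proof of the form that we need.

**Lemma 2** *Let Assumption 3 hold and let $T=\ker A(\bar x)$. There is a $C^2$ map $\psi$ from a neighborhood of $0$ in $T$ to $T^\perp$, with $\psi(0)=0$ and $\psi'(0)=0$, such that $X(\xi)=\bar x+\xi+\psi(\xi)$ parametrizes $Z$ near $\bar x$.*

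*Proof* Select components of $g$ whose gradients at $\bar x$ form a basis of $T^\perp$. By the implicit function theorem, their common zero set has a local parametrization $X$ of the stated form. This set contains $Z$.

Conversely, let $\xi$ be small and let $X(\xi')$ be a point of $Z$ nearest to $X(\xi)$. Since $(g\circ X)'(0)=0$, we have

$$\|\xi-\xi'\|\le\|X(\xi)-X(\xi')\|\le\kappa\|g(X(\xi))-g(X(\xi'))\|\le\tfrac12\|\xi-\xi'\|.$$

Hence $\xi=\xi'$ and $X(\xi)\in Z$. □

The next lemma says that a large multiplier is almost orthogonal to the constraint value. The two terms of $r_k=g_k-\mu_ky_k$ then cannot cancel.

**Lemma 3** *Let Assumption 3 hold. Let $\mu_k>0$, $x_k\to\bar x$ and $\nabla_x\mathcal L(w_k)\to0$.*

*(i) If $\|y_k\|\|r_k\|\to0$, then $\|y_k\|\|g_k\|\to0$.*

*(ii) If $r_k=\mathrm o(\sqrt{\mu_k})$, then $\|y_k\|\|g_k\|\to0$ and $\|g_k\|^2/\mu_k\to0$.*

*Proof* Let $\hat x_k$ be a point of $Z$ nearest to $x_k$. Then $x_k-\hat x_k=\mathrm O(\|g_k\|)$ and $g_k=A_k(x_k-\hat x_k)+\mathrm O(\|g_k\|^2)$. The sequence $\{A_k^\top y_k\}$ is bounded, so

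$$|y_k^\top g_k|=\mathrm O(\|g_k\|+\|y_k\|\|g_k\|^2)=\mathrm o(1+\|y_k\|\|g_k\|). \tag{26}$$

Since $\mu_k\|y_k\|^2=y_k^\top g_k-y_k^\top r_k$, we have

$$\|y_k\|\|g_k\|\le\|y_k\|\|r_k\|+\mu_k\|y_k\|^2\le2\|y_k\|\|r_k\|+|y_k^\top g_k|,$$

and (i) follows from (26).

For (ii), put $Q_k=\|g_k\|^2/\mu_k+\mu_k\|y_k\|^2$, which is at least $2\|y_k\|\|g_k\|$. By (26),

$$Q_k=\|r_k\|^2/\mu_k+2y_k^\top g_k=\mathrm o(1+Q_k),$$

so that $Q_k\to0$. □

### 4.2 Stationarity result

**Theorem 3** *Let Assumptions 2 and 3 hold at a feasible point $\bar x$. Let $\{(w_k,\mu_k)\}$ be any sequence with $\mu_k>0$, $x_k\to\bar x$ and $\nabla_x\mathcal L(w_k)\to0$.*

*(i) If $r_k=\mathrm o(\sqrt{\mu_k})$, or if $\|y_k\|\|r_k\|\to0$, then $\bar x$ is stationary.*

*(ii) Suppose that $r_k=\mathrm o(\sqrt{\mu_k})$, that $K_k$ is positive definite and that $H_k-\nabla^2_{xx}\mathcal L(w_k)\to0$. Then $\nabla^2_{xx}\mathcal L(\bar x,\bar y)$ is positive semidefinite on $\ker A(\bar x)$ for every multiplier $\bar y$.*

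*Proof* Write $\hat x_k=X(\xi_k)$ for a point of $Z$ nearest to $x_k$, so that $\xi_k\to0$. Let $v\in\ker A(\bar x)$, and set $v_k=X'(\xi_k)v$ and $\zeta_k=X''(\xi_k)[v,v]$. Then $v_k\to v$ and $\zeta_k\to\zeta:=X''(0)[v,v]$. Differentiating $g\circ X=0$ gives

$$A(\hat x_k)v_k=0,\qquad g''(\hat x_k)[v_k,v_k]+A(\hat x_k)\zeta_k=0. \tag{27}$$

By Assumptions 2 and 3,

$$A_kv_k=\mathrm O(\|g_k\|),\qquad g''(x_k)[v_k,v_k]+A_k\zeta_k=\mathrm O(\|g_k\|). \tag{28}$$

In both cases of (i), Lemma 3 gives $\|y_k\|\|g_k\|\to0$. Therefore

$$\nabla f(x_k)^\top v_k=\nabla_x\mathcal L(w_k)^\top v_k-y_k^\top A_kv_k\to0.$$

Thus $\nabla f(\bar x)^\top v=0$, which proves (i).

For (ii), multiply the second estimate of (28) by $y_k^\top$ and use $A_k^\top y_k\to-\nabla f(\bar x)$. This gives

$$y_k^\top g''(x_k)[v_k,v_k]\to\nabla f(\bar x)^\top\zeta=-\bar y^\top A(\bar x)\zeta=\bar y^\top g''(\bar x)[v,v],$$

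where the last equality is the limit of (27). Moreover, $\|A_kv_k\|^2/\mu_k\to0$ by (28) and Lemma 3. Hence the nonnegative numbers $v_k^\top K_kv_k$ converge to $v^\top\nabla^2_{xx}\mathcal L(\bar x,\bar y)v$. □

In Algorithm 1 we have $\mu_{k+1}\ge\mu_k^+$. If $\varepsilon_k=\mathrm o((\mu_k^+)^{1/2})$, the test (6) thus gives $\nabla_x\mathcal L(w_k)\to0$ and $r_k=\mathrm o(\sqrt{\mu_k})$. Theorem 3 then applies at every feasible limit point where Assumptions 2 and 3 hold.

### 4.3 Sharpness of the tolerance

One might hope that exact Newton steps do better than the test that accepts them, and so allow a larger tolerance. The next theorem shows that they do not.

**Theorem 4** *For every $\delta>0$, there exist a $C^\infty$ problem with $n=3$ and $m=2$, satisfying (5) everywhere, and a run of Algorithm 1 with $\varepsilon_k=\delta(\mu_k^+)^{1/2}$ and a geometric sequence $\{\mu_k\}$, with the following properties. Every iteration is an exact full step, $\{x_k\}$ is bounded, and all its limit points are feasible and nonstationary.*

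*Proof* We first prescribe the iterates and then build a problem that generates them.

*Part 1. The iterates.* For a parameter $\eta$, consider the equations in $(\Lambda,\tau)$

$$\Lambda-2=\eta\tau(\Lambda+1-\Lambda^{-2}),\qquad\tau(3\Lambda-2)=\eta(\Lambda-1+\Lambda^{-2}). \tag{29}$$

For $\eta=0$ they have the solution $(2,0)$, with Jacobian $\operatorname{diag}(1,4)$. For small $\eta>0$ they therefore have a solution, which tends to $(2,0)$ as $\eta\to0$. With $e_k=(-1)^k$, define $x_k=(s_k,u_k,t_k)$, $y_k$ and $\mu_k$ by

$$s_k=e_k\,\frac{k+2}{k+1},\qquad u_k=e_k\Lambda^{1-k}\,\frac{\Lambda-1}{\Lambda+1},\qquad t_k=e_k\tau\Lambda,$$

$$y_k=\Lambda^k(e_k\tau,\,-1),\qquad\mu_k=\eta\Lambda^{-2k}.$$

*Part 2. The problem.* Let $\chi$ be a $C^\infty$ function supported in $[-1,1]$ and equal to $1$ near $0$. The functions $\chi_k(s)=\chi((k+3)^2(s-s_k))$ have disjoint supports, which lie in $\{|s|>1\}$ and accumulate only at $\pm1$. Put

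$$U(s)=\sum_k(u_k-e_k\Lambda^{-k})\chi_k(s),\qquad\Phi(s)=\frac12\sum_k\Lambda^{-k}(s-s_{k+1})^2\chi_k(s).$$

The coefficients decay geometrically, while each derivative of $\chi_k$ grows polynomially in $k$. Hence $U$ and $\Phi$ are of class $C^\infty$. Let $S$ be a $C^\infty$ function equal to the sign of $s$ for $|s|\ge\frac12$, and define

$$f=S(s)\,t+\Phi(s),\qquad h=u-U(s),\qquad B=t-\tau(\Lambda-1)S(s),\qquad g=(h,Bh).$$

The feasible set is the graph $u=U(s)$, so (5) holds with $\kappa=1$.

The limit points of $\{x_k\}$ are $\pm(1,0,\tau\Lambda)$, and they are feasible. At these points $\partial g/\partial t=0$ and $\partial f/\partial t=\pm1$, so they are not stationary.

*Part 3. The Newton steps.* Near $s_k$, the functions $U$ and $S$ are constant and $\Phi$ is quadratic. Write $y=(z,\lambda)$. At $w_k$ we have

$$h=e_k\Lambda^{-k},\qquad B=e_k\tau,\qquad\nabla_x\mathcal L=\big(\Lambda^{-k}(s_k-s_{k+1}),\,0,\,0\big). \tag{30}$$

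With the exact Hessian and $\mu_k^+=\mu_{k+1}$, system (3) consists of $d_s=s_{k+1}-s_k$ and

$$\lambda d_t+d_z+Bd_\lambda=0,\quad\lambda d_u+hd_\lambda=0,\quad h+d_u=\pi_1,\quad B\pi_1+hd_t=\pi_2. \tag{31}$$

For $d=w_{k+1}-w_k$ we find

$$d_u=-e_k\Lambda^{-k}(\Lambda-1),\qquad d_t=-2e_k\tau\Lambda,\qquad d_y=-\Lambda^k\big(e_k\tau(\Lambda+1),\ \Lambda-1\big),$$

$$\pi=-\eta\Lambda^{-k}\big(e_k\tau(\Lambda+1-\Lambda^{-2}),\ \Lambda-1+\Lambda^{-2}\big).$$

The first two equations of (31) hold identically, and the last two reduce to (29).

For $v\in\mathbb R^3$ and $\tilde v=hv_t$,

$$\mu_kv^\top K_kv=\mu_k\Lambda^{-k}v_s^2+v_u^2+(e_k\tau v_u+\tilde v)^2-2e_k\eta v_u\tilde v.$$

We fix $\eta>0$ small enough that this form is positive definite for both signs of $e_k$. The exact Hessian is then admissible for all $k$.

*Part 4. Acceptance.* By (30) and the definitions of $y_k$ and $\mu_k$, there is a constant $N$ such that $\|F(w_k,\mu_k)\|\le N\sqrt{\mu_k}$ for all $k$. Since all norms are equivalent, it suffices to consider the Euclidean one.

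For $\alpha\in(0,1]$, replace $f$, $y_k$ and $\mu_k$ by $\alpha f$, $\alpha y_k$ and $\mu_k/\alpha$. This multiplies $K_k$, and the first blocks of $F$ and of (3), by $\alpha$. It leaves the second blocks unchanged. The new sequence is still generated by (3), and it satisfies $\|F(w_k,\mu_k)\|\le N\sqrt\alpha\sqrt{\mu_k}$. For $N\sqrt\alpha\le\delta$, every step is accepted.

Finally, Steps 1 and 4 hold with $a=b=\Lambda^{-2}$, $\bar\mu_k=\mu_k$ and $c=\delta/\sqrt{\mu_0}$. □

Theorems 3 and 4 settle the question for tolerances $\varepsilon_k=\delta(\mu_k^+)^\gamma$ with $\gamma\in(0,1]$. Such a rule makes all feasible limit points stationary, for all runs on all smooth problems satisfying the error bound, if and only if $\gamma>1/2$. For $\gamma<1/2$, it suffices to start the run of Theorem 4 at an index where $\mu_k\le1$.

## 5 Safeguards and asymptotic analysis

Step 1 implies $\mu_k^2=\mathrm o(\mu_k^+)$, see [6, (28)]. The term $\theta\mu_k$ of (4) is therefore within the safe range, and only the first term needs control. Let $\varepsilon_k$ be given by (4). We consider two replacements for (6), applied both to the Newton iterate and to the inner iterates.

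**Test A.** For a fixed $\gamma\in(\frac12,1]$, require $\|F(w,\mu)\|\le\min\{\varepsilon_k,(\mu_k^+)^\gamma\}$.

**Test B.** Require $\|F(w,\mu)\|\le\varepsilon_k$ and $\|y\|\,\|g(x)-\mu y\|\le\sqrt{\varepsilon_k}$.

We use three results of [6].

(R1) If every iterate passes (6) with the tolerance (4), then $F(w_k,\mu_k)\to0$, and hence $\varepsilon_k\to0$ [6, Proposition 1].

(R2) The inner iterates $(w^i,\mu^i)$ of [6, Algorithm 2] satisfy $\mu^i\in[\mu_k^+,\bar\mu_k]$. Along them the merit function
$$f(x)+\frac1{2\mu}\|g(x)\|^2+\frac\nu{2\mu}\|g(x)-\mu y\|^2,$$
with fixed $\nu>0$, is nonincreasing. Suppose that $f$ is bounded below, that the Jacobians $A(x^i)$ and the matrices $H^i$ are bounded, and that $H^i+A(x^i)^\top A(x^i)/\mu^i$ is uniformly positive definite. Then $\liminf\|F(w^i,\mu^i)\|=0$ [6, Proposition 2 and Theorem 1].

(R3) Let Algorithm 1 converge to a zero $w^*$ of $F(\cdot,0)$. Suppose that Assumption 2 holds at $x^*$, that $A(x^*)$ has full row rank, that $\nabla^2_{xx}\mathcal L(w^*)$ is positive definite on $\ker A(x^*)$, and that $H_k-\nabla^2_{xx}\mathcal L(w_k)=\mathrm O(\mu_k)$. Then $w_k^+$ is accepted for all large $k$, and $w_k=\mathbf w(\mu_k)+\mathrm o(\mu_k)$, where $\mathbf w(\mu)$ is the zero of $F(\cdot,\mu)$ near $w^*$ [6, Theorem 3]. The proof uses only Steps 1–5 for large $k$.

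**Theorem 5** *Consider Algorithm 1 with Test A or Test B.*

*(i) Under the hypotheses of (R2), the inner iterations reach a pair that passes the test.*

*(ii) Every feasible limit point of $\{x_k\}$ at which Assumptions 2 and 3 hold is stationary. With Test A, it also satisfies the second order condition of Theorem 3, provided that $H_k-\nabla^2_{xx}\mathcal L(w_k)\to0$ along a subsequence converging to it.*

*(iii) Under the hypotheses of (R3), its conclusions remain true. Moreover, for all large $k$, Test B accepts $w_k^+$ if and only if the original test does.*

*Proof* (i) The merit function is nonincreasing and $f$ is bounded below. Hence $\{g(x^i)\}$ and $\{g(x^i)-\mu^iy^i\}$ are bounded. Since $\mu^i\ge\mu_k^+$, so is $\{y^i\}$. Both tests are therefore passed once $\|F(w^i,\mu^i)\|$ is small enough, and this occurs by (R2).

(ii) By (R1), $\varepsilon_k\to0$ and $\nabla_x\mathcal L(w_k)\to0$. Test A gives $r_k=\mathrm O(\mu_k^\gamma)=\mathrm o(\sqrt{\mu_k})$, and Test B gives $\|y_k\|\|r_k\|\to0$. It remains to apply Theorem 3 to a convergent subsequence.

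(iii) Since $\gamma\le1$ and $\theta\mu_k\ge\theta\mu_k^+/b$, the tolerance of Test A is at least a positive multiple of $\mu_k^+$. The method is then an instance of Algorithm 1, and (R3) applies.

For Test B, the matrix in (3) converges to a nonsingular matrix and $F(w_k,\mu_k^+)\to0$. Thus $w_k^+\to w^*$, and $\{y_k^+\}$ is bounded. Since $\varepsilon_k\to0$, the first inequality of Test B at $(w_k^+,\mu_k^+)$ implies the second for all large $k$. From that index on, the iterates obey Steps 1–5 with the original test, and (R3) applies again. □

Test B thus keeps the relaxed tolerance near a regular solution, while Test A also gives second order information at degenerate limit points.

Two matters are left open. We have not studied infeasible limit points. Also, Theorem 2 covers only runs that end with exact full steps. We do not know whether, under Assumption 1 and with $\rho<2^{-\ell}$, the unmodified algorithm can converge to a nonstationary feasible point by calling its inner iterations infinitely often.
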